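# Sharp Snapshot and Penalty Thresholds for Model Selection With Covariance Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of the covariance matching based non-negative Lasso (COM-Lasso) and of the extended Fisher information criterion (EFIC) used with it. We consider $L$ complex Gaussian snapshots of dimension $m$, with a bounded number of sources among $N$ candidates. We assume restricted eigenvalue and scaling conditions, and that $\ln N$ is small compared with $m$ and $L-m$. For low-dimensional noise models satisfying an irrepresentable condition, we show that COM-Lasso has the effective sample size $(L-m)^3/(L(L+m))$. For an i.i.d. Gaussian design in white noise, this gives the sharp recovery threshold $L-m\sim(4m^2\ln N)^{1/3}$. Next, among penalties of order $o((L-m)^2/L)$, we find the smallest EFIC penalty per variable that is consistent for all noise models with $\kappa$ parameters. It is asymptotic to
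$$2\,\frac{L+m}{L-m}\ln N+\frac{4L}{(L-m)^2}\,D(m,\kappa),$$
where $D(m,\kappa)/m$ is the largest degree variance of a graph with $m$ vertices and at most $\kappa/2$ edges. Consequently, for polynomial $N$ and the recommended penalty, EFIC can require order $m^3/\ln m$ snapshots.

*Keywords:* Model selection, covariance matching, non-negative Lasso, minimal penalty, lower bounds, inverse Wishart matrix

## 1. Introduction

Covariance matching fits a model to the sample covariance by least squares. Weighting the residual by the inverse sample covariance makes the fit efficient when the number $L$ of snapshots grows and the number $m$ of sensors is fixed [2, 3]. Owrang, Bresler and Jansson [1] used this weighting for support recovery in linearly structured noise. Their method, COM-Lasso, is tuned by EFIC [4].

The analysis in [1] obtains a Gaussian model for the residual by letting $L\to\infty$, and then uses this model while $m$ grows. Its consistency theorem imposes no explicit relation between $L$ and $m$, and its simulations take $L=4m\ln m$. The proper growth rate of $L$ is left open. So are the success of COM-Lasso for large $m$, its link with the consistency of EFIC, and its tolerance of correlated columns.

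Related results do not settle these questions, because here the weight and the residual come from the same data. The sharp Lasso thresholds of [5], the criteria of [4, 6], and their later refinement [7] concern regression with noise independent of the design. The support recovery results of [8, 9] use unweighted fitting or the likelihood. The same is true of the extended BIC for linear covariance models in [10], which allows $O(m^a)$ basis matrices with $a<1/4$. Estimated weights are known to bias covariance structure estimates [11], and expansions in fixed dimension quantify this bias [12]. We know of no earlier sharp selection threshold for the sample-weighted criterion.

In this paper, we prove matching upper and lower bounds for both procedures of [1], for supports of bounded size and under the regularity conditions of Section 2. Theorem 1 locates the recovery threshold of COM-Lasso for low-dimensional noise models under an irrepresentable condition. Theorem 2 gives the worst-case minimal penalty of EFIC for every dimension of the noise model, among penalties of order $o((L-m)^2/L)$. Its lower bound is an explicit construction, which shows that the consistency theorem of [1] fails along some joint limits, including $L=4m\ln m$. Corollary 1 evaluates the Lasso threshold for equicorrelated Gaussian designs in white noise. The lower bounds concern these two procedures and are not information-theoretic.

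## 2. Method

### 2.1. Data Model and Problem Formulation

We observe $L$ independent vectors with law $\mathcal{CN}(0,R)$ and sample covariance $\hat R$, where
$$R=\sum_{j=1}^N p_ja_ja_j^H+\Sigma .$$
The columns $a_j\in\mathbb C^m$ are known. The vector $p\ge0$ has unknown support $\mathcal S$ of size $s$. The positive definite matrix $\Sigma$ lies in a known real space $\mathcal Q$ of Hermitian matrices, of dimension $\kappa$. The integers $1\le s<K$ are fixed. Set
$$n=L-m,\qquad \ell=\ln N,\qquad \rho=\frac{mn}{L},\qquad v=\frac{L+m}{n},\qquad L_e=\frac{n^3}{L(L+m)} .$$
Note that $\rho$ is within a factor two of $\min(m,n)$. Unless stated otherwise, we assume
$$m,N\to\infty,\qquad \ell=o(\rho). \tag{1}$$

For Hermitian matrices, let $\langle X,Y\rangle=\operatorname{tr}XY$ and $X^\circ=X-(\operatorname{tr}X/m)I$. The operator norm is $\|\cdot\|$. We write $a\lesssim b$ for $a=O(b)$, and $a\sim b$ for $a/b\to1$. A procedure is *consistent* if it returns $\mathcal S$ with probability tending to one.

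### 2.2. The Covariance Model

**Regularity:** A sequence of models is regular if, for some constant $c_0>0$,

- (R1) the Frobenius distance from $\sum_jx_ja_ja_j^H/\|a_j\|_2^2$ to $\mathcal Q$ is at least $c_0\|x\|_2$ for all $2K$-sparse $x\in\mathbb R^N$;
- (R2) $c_0\le p_i\le1/c_0$ for $i\in\mathcal S$, and $\min_j\|a_j\|_2^2\ge c_0\|R\|$.

The restricted eigenvalue property of [1] implies (R1), and the two are equivalent for an orthonormal basis of $\mathcal Q$. The last part of (R2) holds if the column norms are comparable and bounded below and $\|\Sigma\|=O(1)$.

Let $\mathcal V_0=R^{-1/2}\mathcal QR^{-1/2}$. Let $\psi_j$ be the component of $R^{-1/2}a_ja_j^HR^{-1/2}$ orthogonal to $\mathcal V_0$. Put $\tilde\psi_j=\psi_j/\|\psi_j\|_F$ and $\psi(x)=\sum_jx_j\psi_j$. Regularity and $R\succeq p_ia_ia_i^H$ give
$$\|\psi(x)\|_F\ge c_0^2\|x\|_2\ \text{ for $2K$-sparse }x,\qquad \|\psi_i\|_F\le1/p_i\ \text{ for }i\in\mathcal S. \tag{2}$$

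### 2.3. Covariance Matching With an Estimated Weight

Give the Hermitian matrices the inner product $\operatorname{tr}(\hat R^{-1}X\hat R^{-1}Y)$ and project out $\mathcal Q$. Let $z$ and $\phi_j$ be the images of $\hat R$ and $a_ja_j^H$ in orthonormal coordinates. Let $\Phi$ have columns $\phi_j$, and let $\tilde\Phi$ have columns $\tilde\phi_j=\phi_j/\|\phi_j\|_2$. COM-Lasso is the program
$$\min_{\tilde p\ge0}\ \tfrac12\|z-\tilde\Phi\tilde p\|_2^2+\lambda\mathbf 1^T\tilde p. \tag{3}$$
The rank reduction in [1] changes this objective, and EFIC, only by an additive constant. We write $\Pi_{\mathcal I}$ for the projector onto the range of $\Phi_{\mathcal I}$.

The estimated weight shrinks the signal, so we do not center $z$ at $\Phi p$. Instead, with $W=R^{-1/2}\hat RR^{-1/2}$, define
$$t=\frac{\operatorname{tr}W^{-1}}m,\qquad b=\frac{\operatorname{tr}W^{-1}}{\operatorname{tr}W^{-2}},\qquad r=z-b\,\Phi p,$$
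$$G=W^{-1}-bW^{-2},\qquad \sigma=\frac{\|G\|_F}{\sqrt{m^2-1}},\qquad H=\frac G\sigma,\qquad u=\frac\sigma t .$$
This choice of $b$ makes $H$ traceless. The signal has scale $bt$ and the noise has scale $u$. Lemma 1 in the Appendix gives, in probability,
$$bt\sim n/L,\qquad u\sim\sqrt{v/L},\qquad bt/u\sim\sqrt{L_e}. \tag{4}$$

### 2.4. Exact Support Recovery When $m$ Grows

Let $\Psi$ be the Gram matrix of the $\tilde\psi_j$. Define the deterministic quantities
$$\omega=\Psi_{\mathcal{SS}}^{-1}\mathbf 1,\qquad \zeta_j=1-\Psi_{j\mathcal S}\,\omega,\qquad \theta_i=p_i\|\psi_i\|_F .$$

**Population NIR condition:** The non-negative irrepresentable condition holds if $\min_{j\notin\mathcal S}\zeta_j$ is bounded below by a positive constant.

Under this condition, with $\xi\sim\mathcal N(0,\Psi)$, put
$$\lambda_0=\min_{i\in\mathcal S:\ \omega_i>0}\theta_i/\omega_i,\qquad w=\mathbb E\max_{j\notin\mathcal S}\xi_j/\zeta_j .$$
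By (2) and $\mathbf 1^T\omega\ge1$, the numbers $\theta_i$ and $\lambda_0$ are bounded above and away from zero. Also, $0\le w\lesssim\sqrt\ell$.

**Theorem 1.** *Assume (1), regularity, the population NIR condition, and $\kappa\min(\kappa,m)=o(n\ell)$. Fix $\delta>0$. The following hold with probability tending to one.*

*i) If $\lambda_0\sqrt{L_e}\ge w+\delta\sqrt\ell$, then (3) with $\lambda=\sqrt{v/L}\,(w+\delta\sqrt\ell/2)$ has a unique solution, and its support is $\mathcal S$.*

*ii) If $\lambda_0\sqrt{L_e}\le w-\delta\sqrt\ell$, then there is no $\lambda\ge0$ for which (3) has a solution with support $\mathcal S$.*

*Proof.* Define $\hat\omega$ and $\hat\zeta_j$ as above, with $\tilde\Phi^T\tilde\Phi$ in place of $\Psi$. By the optimality conditions, (3) has a solution with support $\mathcal S$ exactly when
$$\tilde\Phi_{\mathcal S}^\dagger z>\lambda\hat\omega\qquad\text{and}\qquad\tilde\phi_j^T\Pi_{\mathcal S}^\perp z\le\lambda\hat\zeta_j\quad(j\notin\mathcal S). \tag{5}$$
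This solution is unique if all the inequalities are strict.

The assumption on $\kappa$ gives $\min(\kappa,m)=o(n)$. Hence the quantity $\varepsilon$ of Lemma 4 satisfies $\varepsilon\to0$ and $\varepsilon\sqrt\kappa=o(\sqrt\ell)$. Lemmas 3 and 4 then give, uniformly in $j$,
$$\hat\omega=\omega+o_P(1),\qquad\hat\zeta_j=\zeta_j+o_P(1),\qquad \tilde\phi_j^Tr/u=\langle\tilde\psi_j,H\rangle+o_P(\sqrt\ell).$$
For $j\in\mathcal S$ the last expression is $o_P(\sqrt\ell)$, since $\mathbb E\langle\tilde\psi_j,H\rangle^2\le1$ by (11). Using $\Pi_{\mathcal S}^\perp z=\Pi_{\mathcal S}^\perp r$, (4) and Lemma 3, we obtain
$$\frac{(\tilde\Phi_{\mathcal S}^\dagger z)_i}{u}=(1+o_P(1))\,\theta_i\sqrt{L_e}+o_P(\sqrt\ell),\qquad \max_{j\notin\mathcal S}\frac{\tilde\phi_j^T\Pi_{\mathcal S}^\perp z}{u\hat\zeta_j}=w+o_P(\sqrt\ell). \tag{6}$$

In case i), the stated $\lambda$ satisfies (5) strictly, because $\omega_i\le\theta_i/\lambda_0$ for all $i\in\mathcal S$. In case ii), the second condition in (5) forces $\lambda/u\ge w-o_P(\sqrt\ell)$. The first condition then fails at an index attaining $\lambda_0$. $\square$

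In particular, for the models of Theorem 1, it suffices that $L-m$ be a large multiple of $(m^2\ln N)^{1/3}$. With $\gamma=m/L$, the fraction of the data that is effectively used is
$$L_e/L=(1-\gamma)^3/(1+\gamma).$$
The corresponding loss factor in adaptive beamforming is about $1-\gamma$ [13]. It reaches one half at $L\approx2m$, whereas COM-Lasso needs $L\approx6m$.

## 3. Choice of $c$

EFIC, with constant $c$, minimizes
$$g(\mathcal I)=L\|\Pi_{\mathcal I}^\perp z\|_2^2+\ln\det(\Phi_{\mathcal I}^T\Phi_{\mathcal I})+\tau|\mathcal I|,\qquad \tau=\ln L+2c\ln N,$$
over $1\le|\mathcal I|\le K$. We let $c$ vary with $m$ and work with the penalty $\tau>0$.

When $\kappa$ is large, fitting the noise parameters biases the residual. The largest possible bias is determined by a problem on graphs. For a simple graph $\mathcal G$, let $\operatorname{irr}(\mathcal G)$ be the sum of the squared deviations of the degrees from their mean. Define
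$$D=D(m,\kappa)=\max\{\operatorname{irr}(\mathcal G):\ \mathcal G\text{ has $m$ vertices and at most $\kappa/2$ edges}\},$$
$$\tau^*=2v\ell+\frac{4LD}{n^2}. \tag{7}$$

**Theorem 2.** *Assume (1), $1\le\kappa\le m^2$ and $\tau=o(n^2/L)$. Fix $\delta\in(0,1)$.*

*i) If $\tau\ge(1+\delta)\tau^*$, then EFIC is consistent for every regular sequence with $\dim\mathcal Q\le\kappa$. If the population NIR condition also holds, then minimizing $g$ over the supports of size at most $K$ on the path of (3) is consistent too.*

*ii) If $\tau\le(1-\delta)\tau^*$, then there is a regular sequence with $\dim\mathcal Q\le\kappa$ for which EFIC returns $\mathcal S$ with probability tending to zero. It has $\Sigma=I$, unit source powers, and column norms of order one.*

The proof is in the Appendix. We discuss the value of $D$ first, and then the consequences for [1].

Lemma 5 shows that $D+1$ has order $\kappa\min(\kappa,m)$. If $\kappa\to\infty$ and $\kappa\le2(m-1)$, then $D\sim\kappa^2/4$. Indeed, the squared degrees of a graph with $e$ edges sum to at most $e(e+1)$, and a star attains this. In general, Ahlswede and Katona [14] showed that, for given numbers of vertices and edges, this sum is maximized by a quasi-clique or by the complement of one. A quasi-clique consists of a clique, one partly joined vertex, and isolated vertices. A clique on $xm$ vertices and its complement both have $\operatorname{irr}\sim x^3(1-x)m^3$. Taking $x=3/4$ gives $D\sim27m^3/256$ for $\kappa\ge7m^2/16$.

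Now take the scaling of [1], in which $N=(\operatorname{rank}\Phi)^d$ with $d>1$ fixed. Suppose the rank has order $m^2$, as it does in our examples, so that $\ell\sim2d\ln m$. The value of $c$ recommended in [1] gives $\tau=(2+4/d)\ell$. Provided $n^2/L\gg\ln m$, the boundary in Theorem 2 is
$$d\left(\frac mn+\frac{LD}{n^2\ell}\right)=1. \tag{8}$$
Solving (8) gives the worst-case growth rate of $L$.

| Number of noise parameters | Threshold for $L$ |
|---|---|
| $\kappa=o(\sqrt{m\ln m})$ | $(1+d)\,m$ |
| $\kappa\gg\sqrt{m\ln m}$ | $D/(2\ln m)$ |
| $\kappa=m$ | $m^2/(8\ln m)$ |
| $\kappa\ge7m^2/16$ | $27m^3/(512\ln m)$ |

For $L\sim4m\ln m$ and $\kappa=m$, the threshold $\tau^*$ has order $m/\ln m$. No constant $c$ is then consistent for all regular models. Thus [1, Theorem 2] needs an additional growth condition on $L$. This is a worst-case statement, and it does not assert failure for a particular structure such as diagonal noise.

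## 4. Results for Gaussian Designs

We now evaluate Theorem 1 for the design ensemble simulated in [1]. The rows of $A=[a_1\ \cdots\ a_N]$ are independent $\mathcal{CN}(0,C)$ vectors, where $C$ has unit diagonal and all other entries equal to $\mu$.

**Corollary 1.** *Let $\mathcal Q=\operatorname{span}\{I\}$ and $\Sigma=hI$. Fix $h>0$, $\mu\in[0,1)$ and the source powers. In place of (1), assume only $N\to\infty$, $\ln N=o(m)$ and $L-m\to\infty$. Put*
$$\nu=\frac{\mu}{1+s\mu},\qquad n^*=\big(4(1-\nu^2)\,m^2\ln N\big)^{1/3}.$$
*Fix $\delta>0$. The probability that COM-Lasso has support $\mathcal S$ for some $\lambda$ tends to one if $L-m\ge(1+\delta)n^*$. It tends to zero if $L-m\le(1-\delta)n^*$.*

*Proof.* By Bernstein's inequality, $a_j^Ha_k/m=C_{jk}+o(1)$ uniformly, with probability tending to one. Condition on such a design. The normalized matrices $a_ja_j^H$ have mutual inner products $\mu^2+o(1)$, and their projections onto $I$ have norm $m^{-1/2}$. Hence the model is regular.

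For $i,i'\in\mathcal S$ and $j,k\notin\mathcal S$, the Woodbury identity gives
$$a_i^HR^{-1}a_{i'}=\mathbb 1_{i=i'}/p_i+o(1),\qquad a_i^HR^{-1}a_j=O(1),$$
$$a_j^HR^{-1}a_k=\frac mh\left(C_{jk}-\frac{s\mu^2}{1+(s-1)\mu}+o(1)\right).$$
Distinct whitened inactive columns therefore have correlation $\nu+o(1)$. Projecting out $\mathcal V_0=\operatorname{span}\{R^{-1}\}$ changes a unit rank-one matrix by at most $(m-s)^{-1/2}$. It follows that $\Psi_{\mathcal{SS}}\to I$, $\Psi_{j\mathcal S}\to0$, and $\Psi_{jk}\to\nu^2$ for $j\ne k$, all uniformly.

Thus $\lambda_0\to1$ and $\zeta_j\to1$. The Sudakov–Fernique inequality gives $w^2\sim2(1-\nu^2)\ell$. The quantity $L_e$ increases with $n$, and $L_e\sim n^3/(2m^2)$ for $n=o(m)$. Since $\ell\ll n^*\ll m$, Theorem 1 proves both claims whenever $\ell=o(n)$.

It remains to prove failure along subsequences with $n=O(\ell)$. There $L_e=o(n)$. Keep $N'$ columns, including $\mathcal S$, where $N'\to\infty$ and $L_e\ll\ln N'\ll n$. Theorem 1-ii) applies to this smaller problem. Its conditions (5) are a subset of the original ones, so the original problem fails as well. $\square$

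Since $\nu<1/(s+1)$, a fixed column correlation changes the threshold little, and only lowers it. For fixed $s$, this proves the robustness observed in [1].

## 5. Conclusion

Estimating the covariance matching weight from the data shrinks the signal, inflates the noise variance, and biases the residual. For regular models with bounded support size, we have computed the three effects to first order. The first two determine the recovery threshold of COM-Lasso for low-dimensional noise. The last two determine the minimal penalty of EFIC. Growing supports, non-Gaussian data, bounded $L-m$, and penalties of order $n^2/L$ or larger are not covered.

## 6. Appendix

We may pass to a subsequence on which $\gamma=m/L$ converges. Write $\Omega=W^{-1}/t=I+F$, so that $\operatorname{tr}F=0$. Standard facts on nets, Gaussian matrices and Gaussian maxima can be found in [15].

**Lemma 1.** *With probability tending to one,*
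$$t\sim\frac Ln,\qquad b\sim\frac{n^2}{L^2},\qquad\sigma^2\sim\frac{t^2v}{L},\qquad\|F\|_F^2\sim\frac{m^2}n,$$
$$\langle F,H\rangle\sim-\frac{m^2}{n}\sqrt{\frac Lv},\qquad\|H\|+\sqrt n\,\|F\|\lesssim\frac m{\sqrt\rho}.$$

*Proof.* Suppose first that $\gamma\to0$. The standard Wishart estimates are $\|W-I\|\lesssim\sqrt\gamma$ and $\|W^\circ\|_F^2\sim m^2/L$. Expanding in operator norm gives $F=-W^\circ+O(\gamma)$ and
$$G=t\left(\Omega-\frac{\Omega^2}{1+\|F\|_F^2/m}\right)=W^\circ+O(\gamma).$$
The remainders have Frobenius norm $o(\|W^\circ\|_F)$, and all the claims follow.

Now let $\gamma$ be bounded below. The reciprocity law [16, Proposition 2.1] states that, for integers $0\le j<n$,
$$\mathbb E\operatorname{tr}W^{-j-1}=L^{2j+1}\,\mathbb E\operatorname{tr}W^j\prod_{i=-j}^j(n+i)^{-1}. \tag{9}$$
The ordered eigenvalues have density proportional to $\prod_{i<k}(x_i-x_k)^2\prod_ix_i^ne^{-Lx_i}$. Its negative logarithm has Hessian at least $\operatorname{diag}(n/x_i^2)$. The Brascamp–Lieb variance inequality [17] therefore gives
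$$\operatorname{Var}\operatorname{tr}W^{-j}\le(j^2/n)\,\mathbb E\operatorname{tr}W^{-2j}.$$
By (9), the relative variance is $O(n^{-2})$ for fixed $j$. So $t_j=\operatorname{tr}W^{-j}/m$ satisfies
$$t_1\sim\frac Ln,\qquad t_2\sim\frac{L^3}{n^3},\qquad t_3\sim(1+\gamma)\frac{L^5}{n^5},\qquad t_4\sim(1+3\gamma+\gamma^2)\frac{L^7}{n^7}.$$
The asymptotic equalities follow from $b=t_1/t_2$, $\|F\|_F^2=m(t_2/t_1^2-1)$, and
$$\|G\|_F^2=m(t_2-2bt_3+b^2t_4)\sim m\gamma(1+\gamma)t^3,\qquad\langle F,G\rangle=m(t_2-bt_3)/t\sim-m\gamma t^2 .$$

Finally, use (9) with $j=\lceil\ln\rho\rceil$, together with $\mathbb E\|W\|^j\le e^{O(j)}$. Markov's inequality gives $\|W^{-1}\|\lesssim L^2/n^2$. Hence $\|F\|\lesssim L/n$ and $\|G\|\lesssim L^2/n^2$, which proves the last claim. $\square$

From now on we condition on eigenvalues satisfying Lemma 1. The eigenvector matrix $U$ of $W$ is Haar distributed. Along $U\mapsto e^{\mathrm ixZ}U$, with $Z$ Hermitian, a matrix function $J$ of $W$ has derivative $\mathrm i(ZJ-JZ)$.

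Write $[f]_q=(\mathbb E|f|^q)^{1/q}$. The unitary group has logarithmic Sobolev constant at most $6/m$ [18, Theorem 15]. By [19], this implies, for Lipschitz $f$ and $q\ge2$,
$$[f-\mathbb Ef]_q\lesssim\sqrt{q/m}\;[\,|\nabla f|\,]_q. \tag{10}$$
For traceless matrix functions $J,J'$ of $W$, unitary invariance gives the first identity below. In the second, $Z$ runs over an orthonormal basis of all Hermitian matrices:
$$\mathbb E\langle X,J\rangle\langle Y,J'\rangle=\frac{\langle J,J'\rangle\langle X^\circ,Y^\circ\rangle}{m^2-1},\qquad\sum_ZZXZ=(\operatorname{tr}X)I. \tag{11}$$
We also use $[\max_a|f_a|]_q\lesssim\max_a[f_a]_q$ for families of size $e^{O(q)}$.

**Lemma 2.** *Let $J$ be $H$, $\sqrt nF$ or $\sqrt n(\Omega^2)^\circ/\|\Omega\|$. Let $B$ be a deterministic Hermitian matrix with $\|B\|_F=1$. Let $q\ge2$, with $q\lesssim n$ if $n<m$. Then*

*i) $\big[\|JB\|_F-\|J\|_F/\sqrt m\,\big]_q\lesssim\sqrt{qm/\rho}$;*

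*ii) $[\langle B,J\rangle]_q\lesssim\sqrt q$;*

*iii) $[\operatorname{tr}BJBJ]_q\lesssim q\sqrt{m/\rho}$ if $\operatorname{tr}B=0$;*

*iv) $[\operatorname{tr}B\Omega B\Omega-1]_q\lesssim\sqrt{q/n}$ if $\operatorname{tr}B=0$ and $n<m$.*

*Proof.* By Lemma 1 and $\Omega^2-I=F(I+\Omega)$, each $J$ satisfies $\|J\|_F\lesssim m$ and $\|J\|\lesssim m/\sqrt\rho$.

For i): The function $\|JB\|_F$ is $\|J\|$-Lipschitz and has second moment $\|J\|_F^2/m$. Apply (10). We also obtain $[\|JB\|_F]_q\lesssim\sqrt m$, using the bound on $\|J\|$ directly when $n\ge m$.

For ii): The mean is zero and the gradient has norm at most $2\|JB\|_F$.

For iii): By (11), $\mathbb E\|BJB\|_F^2\lesssim(\operatorname{tr}B^2)^2=1$. The gradient of $\|BJB\|_F$ is at most $2\|JB\|_F$, so $[\|BJB\|_F]_q\lesssim\sqrt q$. Again by (11), $\operatorname{tr}BJBJ$ has mean $-\|J\|_F^2/(m^3-m)=O(1/m)$. Its gradient is at most $4\|J\|\|BJB\|_F$. Apply (10) once more.

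For iv): Put $f=\|\Omega^{1/2}B\Omega^{1/2}\|_F$. The mean just computed gives $\mathbb Ef^2=1+O(1/(mn))$. Moreover,
$$|\nabla f|\le2\|\Omega\|^{1/2}\|\Omega^{1/2}B\|_F=2\|\Omega\|^{1/2}\big(1+\langle B^2,F\rangle\big)^{1/2}.$$
Here $\|\Omega\|\lesssim m/n$. Part ii) and (10) give $[f-1]_{2q}\lesssim\sqrt{q/n}$, which implies the claim for $f^2$. $\square$

Gaussian approximation of linear functionals of a matrix with Haar eigenvectors was developed in [20]. For maxima, we combine the same use of rotational symmetry with the smooth-maximum interpolation of [21, 22].

**Lemma 3.** *Let $\Gamma$ be a standard Gaussian vector in the space of Hermitian matrices. For any $e^{O(\ell)}$ deterministic Hermitian matrices with $\|B_a\|_F\lesssim1$,*
$$\max_a\langle B_a,H\rangle=\mathbb E\max_a\langle B_a,\Gamma\rangle+o_P(\sqrt\ell).$$

*Proof.* Replacing $B_a$ by $B_a^\circ$ preserves the left side and changes the expectation by $O(1)$. So assume $\operatorname{tr}B_a=0$, and put $X_a=\langle B_a,H\rangle$ and $Y_a=\langle B_a,\Gamma\rangle$.

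By (11), $X_a$ is an eigenfunction of the Laplacian on the unitary group, with eigenvalue $-2m$. Integration by parts gives
$$\mathbb EX_af(X)=\sum_{a'}\mathbb E\,\Theta(B_a,B_{a'})\,\partial_{a'}f(X),$$
where $\Theta$ is the symmetric bilinear form with
$$\Theta(B,B)=\frac{\|HB-BH\|_F^2}{2m}=\frac{\|HB\|_F^2-\operatorname{tr}BHBH}{m}.$$
Lemma 2-i), iii) with $q=\ell$, and polarization, yield
$$\mathbb E\max_{a,a'}|\Theta(B_a,B_{a'})-\langle B_a,B_{a'}\rangle|\lesssim\sqrt{\ell/\rho}.$$
Take $Y$ independent of $X$ and differentiate $\mathbb Ef(\sqrt xX+\sqrt{1-x}\,Y)$ in $x$. This gives
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\lesssim\sqrt{\ell/\rho}\ \sup\sum_{a,a'}|\partial_a\partial_{a'}f|. \tag{12}$$

Fix $\alpha>0$. The function $f_0(y)=(\alpha/\sqrt\ell)\ln\sum_a\exp(\sqrt\ell\,y_a/\alpha)$ is within $O(\alpha\sqrt\ell)$ of $\max_ay_a$. Let $f$ be a fixed smooth cutoff applied to $(f_0-\mathbb E\max_aY_a)/(\alpha\sqrt\ell)$. The supremum in (12) is then $O(\alpha^{-2})$, so the right side tends to zero. Since $\max_aY_a$ has bounded variance, $\max_aX_a$ is within $O(\alpha\sqrt\ell)$ of $\mathbb E\max_aY_a$ with probability tending to one. Let $\alpha\downarrow0$. $\square$

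Next, let $\mathcal V=\mathcal V_0+\operatorname{span}\{\psi_i:i\in\mathcal S\}$. This space contains $I$. With $Z$ running over an orthonormal basis of $\mathcal V_0$, define
$$M=\sum_ZZ^2,\qquad\beta=\frac2n\sqrt{\frac Lv}\;M^\circ .$$
We have $\operatorname{tr}M=\kappa$, and $0\preceq M\preceq mI$ by (11). Hence $\|\beta\|_F^2\lesssim\kappa\min(\kappa,m)/n$.

**Lemma 4.** *Put $k=\kappa+\ell$, $\bar k=\min(k,m)$ and $\varepsilon=\sqrt{\bar k/n}$, and suppose $\varepsilon\to0$. The following hold uniformly over $x$ with $|\operatorname{supp}x\cup\mathcal S|\le2K$.*

*i) $\|\Phi x\|_2=(1+o_P(1))\,t\,\|\psi(x)\|_F$.*

*ii) $(\Phi x)^Tr/\sigma=\langle\psi(x),H\rangle+O_P(\varepsilon\sqrt\kappa)\|\psi(x)\|_F$.*

*iii) If $\bar k=o(n^2/L)$ and $B$ is the component of $\psi(x)$ orthogonal to $\mathcal V$, then*
$$(\Phi x)^T\Pi_{\mathcal S}^\perp z/\sigma=\langle B,H+\beta\rangle+o_P(\sqrt\ell+\varepsilon\sqrt k)\|B\|_F.$$

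*Proof.* Put $(X,Y)_W=\operatorname{tr}X\Omega Y\Omega$. Whitening by $R$ turns the inner product of Section 2.3 into $t^2(\cdot,\cdot)_W$, and
$$t^2(X,W-bI)_W=\langle X,G\rangle. \tag{13}$$

Consider the spaces $\mathcal U=\mathcal V+\operatorname{span}\{\psi_j:j\in\mathcal J\}$ with $|\mathcal J|\le2K$. Let $\eta=\min(1,\sqrt{\bar kL}/n)$, which is eventually at least $\varepsilon$. Uniformly over these spaces and over traceless unit $X,Y\in\mathcal U$, we claim that
$$\langle X,FY+YF\rangle=O_P(\varepsilon),\qquad\langle X,FYF\rangle=O_P(\eta\varepsilon),\qquad(X,I)_W=O_P(\varepsilon)\|\Omega\|_F. \tag{14}$$

If $k>m$, then $m=o(n)$ and $\|F\|\lesssim\varepsilon$, which proves (14). If $k\le m$, take $1/4$-nets of the unit spheres, with $e^{O(k)}$ points in total. It suffices to bound the linear and quadratic forms on these nets, and we use Lemma 2 with $q=k$. Part ii) gives the first and third bounds. Part iii) bounds the second expression by $O_P(\varepsilon\sqrt{kL}/n)$. When $n<m$, parts ii) and iv) also bound it by $O_P(\varepsilon)$. When $n\ge m$, we have $\sqrt{kL}/n\to0$. This proves (14).

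For i) and ii): Define
$$(X,Y)_*=\langle X,Y\rangle+\|F\|_F^2\operatorname{tr}X\operatorname{tr}Y/m^2,$$
with norm $|\cdot|_*\ge\|\cdot\|_F$. Since $(I,I)_*=(I,I)_W=\|\Omega\|_F^2$, (14) shows that on each $\mathcal U$
$$(X,Y)_W=(X,Y)_*+O_P(\varepsilon)|X|_*|Y|_* .$$

Normalize $\psi=\psi(x)$ to have unit Frobenius norm. It is orthogonal to $R^{-1/2}\Sigma R^{-1/2}$, which differs from $I$ by a matrix of rank at most $s$ and norm at most one. So $|\operatorname{tr}\psi|\le\sqrt s$. It follows that $|\psi|_*^2=1+O(1/n)$, and that $|(\psi,Q)_*|\lesssim n^{-1/2}|Q|_*$ for $Q\in\mathcal V_0$.

The $(\cdot,\cdot)_W$-projection $Q_x$ of $\psi$ onto $\mathcal V_0$ therefore satisfies $|Q_x|_*=O_P(\varepsilon)$. This proves i). By (13), $(\Phi x)^Tr=\sigma\langle\psi-Q_x,H\rangle$. By (11), the orthogonal projection of $H$ onto $\mathcal V_0$ has norm $O_P(\sqrt\kappa)$. This proves ii).

For iii): Now $\eta\to0$. Normalize $\|B\|_F=1$, and note that $\operatorname{tr}B=0$. Let $P$ be the orthogonal projector onto the traceless subspace $\mathcal V^\circ$ of $\mathcal V$. Write the $(\cdot,\cdot)_W$-projection of $B$ onto $\mathcal V$ as $Q$ plus a multiple of $I$, with $Q\in\mathcal V^\circ$. Eliminating that multiple shows that $Q$ is the projection of $B$ onto $\mathcal V^\circ$ for the form
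$$(X,Y)_W-\frac{(X,I)_W(Y,I)_W}{(I,I)_W}=\langle X,Y\rangle+\langle FX+XF,Y\rangle+O_P(\eta\varepsilon)\|X\|_F\|Y\|_F .$$
Since $PB=0$ and $\varepsilon\le\eta$, the normal equations give $Q=P(FB+BF)+O_P(\eta\varepsilon)$. Using (13), $\operatorname{tr}H=0$ and $\|PH\|_F=O_P(\sqrt\kappa)$, we get
$$(\Phi x)^T\Pi_{\mathcal S}^\perp z/\sigma=\langle B,H\rangle-f_B+o_P(\varepsilon\sqrt k),\qquad f_B=\langle P(FB+BF),H\rangle .$$

Expand $P$ in an orthonormal basis $\{Z\}$ of $\mathcal V^\circ$. By (11),
$$\mathbb Ef_B=\sum_Z\mathbb E\langle BZ+ZB,F\rangle\langle Z,H\rangle=\frac{2\langle F,H\rangle}{m^2-1}\Big\langle B,\sum_ZZ^2\Big\rangle .$$
The last sum is within $s+1$ of $M$ in Frobenius norm. Lemma 1 and $\|\beta\|_F\lesssim\varepsilon\sqrt k$ now give $\mathbb Ef_B=-\langle B,\beta\rangle+o(1+\varepsilon\sqrt k)$.

To bound the fluctuation, note that
$$|\nabla f_B|\lesssim\|F\|\|PH\|_F+\|H\|\|P(FB+BF)\|_F .$$
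A net of $\mathcal V^\circ$ and Lemma 2-ii) give $[\|PH\|_F]_k\lesssim\sqrt k$ and $[\|P(FB+BF)\|_F]_k\lesssim\sqrt{k/n}$. Since $\ell\le k$, (10) yields
$$[f_B-\mathbb Ef_B]_\ell\lesssim\sqrt{\ell kL}/n .$$
This is $o(\sqrt\ell)$ if $k\le m$. If $k>m$, it is $O(\sqrt{\ell/m})\,\varepsilon\sqrt k=o(\varepsilon\sqrt k)$.

Finally, $f_B$ is linear in $B$. For each support, take an orthonormal basis of the possible $B$. There are $e^{O(\ell)}$ basis elements in total, so the bound is uniform. $\square$

**Lemma 5.** *We have $\|M^\circ\|_F\le\sqrt D+\sqrt\kappa+1$. For $m\ge8$, also $D\le\kappa\min(\kappa,m)\lesssim D+1$.*

*Proof.* Let $y_1,\dots,y_m$ be the eigenvalues of $M^\circ$, which sum to zero. The operator $\mathcal A:X\mapsto(M^\circ X+XM^\circ)/2$ has the eigenvalues $y_i$ once each and $(y_i+y_j)/2$, for $i<j$, twice each. Summing over an orthonormal basis of $\mathcal V_0$ gives
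$$\|y\|_2^2=\langle M^\circ,M\rangle=\sum_Z\langle Z,\mathcal AZ\rangle .$$
By Ky Fan's principle, this is at most the sum of the $\kappa$ largest eigenvalues of $\mathcal A$.

Break ties so that at most one pair $i<j$ is used exactly once. The pairs used twice form a graph with at most $\kappa/2$ edges. They contribute $\sum_iy_i\deg(i)\le\sqrt D\|y\|_2$. The other terms contribute at most $(\sqrt\kappa+1)\|y\|_2$. This proves the first claim.

The upper bound on $D$ holds because the degrees sum to at most $\kappa$ and are at most $\min(\kappa,m)$. For the lower bound, let $\kappa\ge2$. Take a complete bipartite graph with parts of sizes $m_1=\max(1,\lfloor\kappa/(8m)\rfloor)$ and $m_2=\lfloor\min(\kappa,m)/2\rfloor$, and add isolated vertices. It has at most $\kappa/2$ edges and mean degree at most $m_2/4$. Hence $D\ge m_1(3m_2/4)^2\gtrsim\kappa\min(\kappa,m)$. $\square$

**Proof of Theorem 2.** We first prove i) by excluding larger and incomplete supports. We then construct the examples for ii).

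*Error terms.* Suppose $\tau^*=o(n^2/L)$, as is the case in i). Lemma 5 gives $\bar k=o(n^2/L)$, so all of Lemma 4 applies. It also gives $k\bar k\lesssim D+\ell^2$, and $\kappa=o(D)$ whenever $\kappa\to\infty$. Consequently,
$$v(\ell+\varepsilon^2k)\lesssim\tau^*,\qquad v\|\beta\|_F^2\le\frac{4LD}{n^2}+o(\tau^*),\qquad|\ln t|=o(\tau^*). \tag{15}$$
By (4), Lemma 2-ii) and Lemma 4-i), ii), uniformly over $\mathcal J\supseteq\mathcal S$ with $|\mathcal J|\le2K$,
$$L\|\Pi_{\mathcal J}r\|_2^2=O_P(\tau^*). \tag{16}$$
By (2) and Lemma 4-i), the determinant terms contribute at least $-o_P(\tau^*)$ to $g(\mathcal I)-g(\mathcal S)$, uniformly in $\mathcal I$.

*Supports that contain $\mathcal S$.* Let $\mathcal I\supset\mathcal S$ have $j\ge1$ extra elements. Let $P_{\mathcal I}$ project onto the span of the components of the $\psi_i$, $i\in\mathcal I$, orthogonal to $\mathcal V$. Minimizing Lemma 4-i) over the coefficients in $\mathcal S$ gives $\|\Pi_{\mathcal S}^\perp\Phi x\|_2=(1+o_P(1))t\|B\|_F$. Lemma 4-iii) therefore gives
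$$\sqrt L\,\|(\Pi_{\mathcal I}-\Pi_{\mathcal S})z\|_2=\sqrt v\,\|P_{\mathcal I}(H+\beta)\|_F+o_P(\sqrt{\tau^*}). \tag{17}$$

Enlarge the range of $P_{\mathcal I}$ by $\beta$, and split off the direction of $\beta$. Then
$$\|P_{\mathcal I}(H+\beta)\|_F^2\le(\|\beta\|_F+O_P(1))^2+\|P'_{\mathcal I}H\|_F^2,$$
where $P'_{\mathcal I}$ is a deterministic projector of rank at most $j$. Take nets of arbitrarily small fixed mesh in the unit spheres of these ranges. They have $O(N^j)$ points in total, so Lemma 3 gives $\max_{\mathcal I}\|P'_{\mathcal I}H\|_F^2\le(2j+o_P(1))\ell$.

By (15), the square of (17) is at most $(j+o_P(1))\tau^*$. Hence $g(\mathcal I)-g(\mathcal S)\ge(j\delta-o_P(1))\tau^*$, uniformly.

*Supports that miss part of $\mathcal S$.* Put $\mathcal J=\mathcal I\cup\mathcal S$. Then
$$\|\Pi_{\mathcal I}^\perp z\|_2^2-\|\Pi_{\mathcal S}^\perp z\|_2^2=\|b\,\Pi_{\mathcal I}^\perp\Phi p+(\Pi_{\mathcal J}-\Pi_{\mathcal I})r\|_2^2-\|(\Pi_{\mathcal J}-\Pi_{\mathcal S})r\|_2^2 .$$
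By (2) and Lemma 4-i), $\|\Pi_{\mathcal I}^\perp\Phi p\|_2\gtrsim t$. By (4) and (16), $L$ times the displayed difference is at least a constant multiple of $n^2/L$, with probability tending to one. This dominates $K\tau$, so EFIC is consistent.

For the claim about the path, (16) and $vL_e=n^2/L$ give $\max_j|\tilde\phi_j^Tr|=o_P(bt)$. Under the population NIR condition, $\lambda=bt\lambda_0/2$ then satisfies (5) strictly. So $\mathcal S$ lies on the path, which completes i).

*An example for the variance term.* In both examples we take $\Sigma=I$, and $p_i=1$ and $a_i=e_i$ for $i\in\mathcal S=\{1,\dots,s\}$, where the $e_i$ are coordinate vectors. We split the sequence according to whether $\tau\le(1-\delta/2)2v\ell$.

If this inequality holds, take $\mathcal Q=\operatorname{span}\{I\}$. Support the inactive columns on the other $m-s$ sensors, with entries of modulus $(m-s)^{-1/2}$ and independent uniform phases. By Hoeffding's inequality, we can fix a realization whose mutual inner products are uniformly $o(1)$. This model is regular, with $\zeta_j\to1$ and $w\sim\sqrt{2\ell}$.

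By (6), adding a suitable inactive column lowers the first term of $g$ by at least $(2-o_P(1))v\ell$. The determinant term rises by at most $2\ln t+O_P(1)=o_P(v\ell)$. So EFIC fails with probability tending to one.

*An example for the full threshold.* Now suppose $\tau>(1-\delta/2)2v\ell$. Replace $\kappa$ by the smallest value for which $\tau\le(1-\delta)\tau^*$ still holds. Deleting an edge changes $\sqrt{\operatorname{irr}}$ by at most $\sqrt2$. Minimality therefore gives $\tau^*\lesssim\tau=o(n^2/L)$, so (15) and (17) remain available. Moreover, $D\gtrsim n\ell$, so $\kappa\to\infty$.

Take a graph attaining $D$. Delete its $s+1$ vertices of smallest degree, and then one edge. This changes $\sqrt{\operatorname{irr}}$ by $O(1+\kappa/m)=o(\sqrt D)$. Pass to the complement if more than half of the pairs are edges. The resulting graph $\mathcal G$ has $m'=m-s-1$ vertices, at most $\kappa/2-1$ edges, and $\operatorname{irr}(\mathcal G)\sim D$.

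Use $s$ sensors for the sources, one reference sensor with coordinate vector $e_0$, and $m'$ sensors for the vertices of $\mathcal G$. Let $Y$ be the diagonal matrix of centered degrees on the graph sensors, scaled to unit Frobenius norm. For a small constant $\alpha>0$, define the orthonormal pair
$$T=\sqrt{1-\alpha^2}\,e_0e_0^H-\alpha Y,\qquad Y'=\alpha\,e_0e_0^H+\sqrt{1-\alpha^2}\,Y .$$
Let $\mathcal Q$ be spanned by $I$, $T$, and all Hermitian matrices supported on the edges of $\mathcal G$. Then $\dim\mathcal Q\le\kappa$. Whitening replaces $I$ by $R^{-1}$ and fixes the other generators.

For $j\notin\mathcal S$, put $a_j=e_0+h\,y_j$, with $h>0$ chosen below. Here $y_j$ is supported on the graph sensors, with entries of modulus $m'^{-1/2}$ and independent uniform phases. Let $O_j$ be the part of $y_jy_j^H$ on the off-diagonal non-edges, and put
$$X_j=h(e_0y_j^H+y_je_0^H)+h^2O_j .$$
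All the $X_j$ have the same deterministic Frobenius norm $\chi$, and $2h^2\le\chi^2\le2h^2+h^4$.

For $j\ne j'$, Hoeffding's inequality gives $|y_j^Hy_{j'}|\lesssim\sqrt{\ell/m}$. The quantity $m'^2\langle O_j,O_{j'}\rangle$ is a centered quadratic form in independent phases, whose matrix has Frobenius norm at most $m$. The Hanson–Wright inequality gives $|\langle O_j,O_{j'}\rangle|\lesssim\ell/m$. Both bounds hold for all pairs with probability tending to one. Fix such a realization, so that $\langle X_j,X_{j'}\rangle=o(1)$ uniformly.

Projecting out $\mathcal V_0$ removes the edge entries of $a_ja_j^H$ and the $T$ component of $e_0e_0^H=\sqrt{1-\alpha^2}\,T+\alpha Y'$. The diagonal of $y_jy_j^H$ and the remaining projection, along $R^{-1}$, have Frobenius norm $O(m^{-1/2})$. Thus
$$\psi_j=\alpha Y'+X_j+O(m^{-1/2})\quad(j\notin\mathcal S),\qquad\psi_i=\tfrac12e_ie_i^H+O(m^{-1/2})\quad(i\in\mathcal S).$$

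Given $\varphi\in[\alpha,\pi/2-\alpha]$, choose $h$ so that $\chi=\alpha\tan\varphi$. Then $h$ stays in a compact subset of $(0,\infty)$. The $X_j$ are nearly orthogonal and have zero diagonal, so the same projection computation before whitening proves (R1). Condition (R2) is immediate.

The normalized component of $\psi_j$ orthogonal to $\mathcal V$ is
$$B_j=\cos\varphi\;Y'+\sin\varphi\;X_j/\chi+o(1).$$
The two basis matrices of an edge $\{i,i'\}$ contribute $e_ie_i^H+e_{i'}e_{i'}^H$ to $M$. Hence $M$ is the diagonal degree matrix of $\mathcal G$ plus a non-negative diagonal matrix of trace two. It follows that $\langle X_j,M^\circ\rangle=0$ and $\langle Y',M^\circ\rangle\sim\sqrt{(1-\alpha^2)D}$.

Lemma 3 and the Sudakov–Fernique inequality give $\max_j\langle B_j,H\rangle=(\sin\varphi+o_P(1))\sqrt{2\ell}$. By (17),
$$\max_{j\notin\mathcal S}\sqrt L\,\|(\Pi_{\mathcal S\cup\{j\}}-\Pi_{\mathcal S})z\|_2\ge\sqrt{1-\alpha^2}\left(\cos\varphi\sqrt{\frac{4LD}{n^2}}+\sin\varphi\sqrt{2v\ell}\right)-o_P(\sqrt{\tau^*}).$$
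The maximum of the bracket over $[0,\pi/2]$ is $\sqrt{\tau^*}$. Choosing $\varphi$ within $\alpha$ of the maximizer makes it at least $\sqrt{\tau^*}\cos\alpha$.

Fix $\alpha$ with $(1-\alpha^2)\cos^2\alpha>1-\delta/2$. Adding a suitable inactive column then lowers the first term of $g$ by at least $(1-\delta/2-o_P(1))\tau^*$. The other terms rise by at most $\tau+2\ln t+O_P(1)\le(1-\delta+o_P(1))\tau^*$. This proves ii).

Finally, if $N\ge2m^2$, then almost surely $A$ has full row rank and the $O_j$ span all Hermitian matrices supported on the non-edges. The same holds in the first example, with the empty graph. The realizations can therefore be chosen with $\operatorname{rank}\Phi$ of order $m^2$, as used in Section 3. $\square$
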